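\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\OCP}[1]{\mathcal{OCP}_T(#1)}
\newcommand{\dt}{\,\mathrm{d}t}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{stat}{Statement}
\newtheorem{rema}{Remark}

\title{Converse Turnpike Theorems at Regular Steady States:\\
Strict Dissipativity for Almost Every Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when turnpike behavior of the optimal solutions of a
continuous-time optimal control problem with compact constraints forces a
dissipation inequality along all admissible solutions with viable initial state.
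We call a steady state regular if the linearized dynamics have no uncontrollable
imaginary eigenvalue and a Mangasarian--Fromovitz condition holds. We show that
an input-state turnpike at a regular steady state implies dissipativity, for
every Lipschitz cost $F$. For the costs $F(z)+p^\top z+q\|z\|^2$, with $q$
outside a countable set and almost every $p$, it implies strict dissipativity
with a quadratic rate. Neither result needs local controllability, local
minimality of the cost, or information on near-optimal solutions. For polytopic
constraints with nonempty interior, almost every affine perturbation of $C^2$
dynamics has only regular steady states. Examples show that the two regularity
conditions and the two exceptional sets cannot be omitted. One of them disproves
an earlier converse theorem that was stated without exceptional costs.
\end{abstract}

\noindent\textit{Key words:} converse turnpike results, strict dissipativity,
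closing lemma, generic properties, optimal control

\bigskip

An optimal control problem (OCP) has the turnpike property if its solutions spend
all but a bounded amount of time near one steady state, however long the horizon
is. The notion originates in economics \cite{DSS,CHL}; see \cite{FG,TZ} for
surveys. Its standard sufficient condition is strict dissipativity, together with
reachability of the steady state. Strict dissipativity is also the main
hypothesis in the stability theory of economic MPC \cite{AAR}. Since turnpikes
are easy to observe and storage functions are hard to find, one would like to
reverse the implication. The relation between the two properties was posed as an
open problem in \cite{GrOpen}.

Faulwasser, Korda, Jones and Bonvin \cite{FKJB} gave two converse results in
continuous time. The first derives dissipativity of the system from an
\emph{exact} turnpike. The second assumes that the turnpike is a strict local
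minimizer of the cost among all input-state pairs, steady or not, and asserts a
strict dissipation inequality \emph{along optimal solutions}. Inequalities along
optimal solutions are also the subject of \cite{FK} for infinite horizons and,
with time-varying storage, of \cite{SM} for system identification. For
inequalities along all solutions, the general nonlinear results known to us rely
on controllability \cite{MAA} or on turnpike behavior of suboptimal solutions
\cite{GM}. In particular, Gr\"une and M\"uller \cite{GM} prove in discrete time
that, under controllability assumptions, strict dissipativity is equivalent to
the turnpike property of near-optimal solutions. The survey
\cite[Sec.~3.1]{GrSurvey} records that a continuous-time counterpart was missing.
Linear-quadratic problems admit spectral criteria \cite{GG}.

Our goal is a converse theorem that uses only optimal solutions in its hypothesis
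and covers all admissible solutions with viable initial state in its conclusion.
We replace the assumptions above by a first-order \emph{regularity} condition on
the dynamics and constraints at the turnpike. It allows active constraints and
uncontrollable modes. For full-dimensional polytopic constraints and generic
$C^2$ dynamics, it holds at every steady state. We show that an input-state
turnpike at a regular steady state implies dissipativity for every Lipschitz
cost $F$. Our main result is that, for almost every cost in the family
$F(z)+p^\top z+q\|z\|^2$, it implies strict dissipativity with a quadratic rate.
We also obtain a continuous-time version of the equivalence in \cite{GM}. If the
turnpike is regular and all states are viable, one level of suboptimality
suffices for strict dissipativity, for every Lipschitz cost.

Some costs must be excluded from the main result. We construct a real-analytic
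OCP that satisfies all hypotheses of \cite[Thm.~8]{FKJB} and has no strict
storage function, even along optimal solutions. That theorem is therefore false
as stated.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:R} proves a closing
lemma at regular steady states and shows that regularity is generic.
Section~\ref{sec:D} measures the gap between dissipativity and strict
dissipativity. Section~\ref{sec:T} contains the converse theorems, and
Section~\ref{sec:ex} the examples.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{The Optimal Control Problem}
We work in the setting of \cite{FKJB}. Consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad z=(x,u)\in\mcl Z=\mcl X\times\mcl U,
\end{equation}
where $\mcl X\subset\R^{n_x}$ and $\mcl U\subset\R^{n_u}$ are compact, and put
$n_z=n_x+n_u$. The vector field $f$ and the cost $F:\mcl Z\to\R$ are Lipschitz on
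$\mcl Z$ with constants $L_f$ and $L_F$. Norms are Euclidean, and $D>0$ is an
upper bound on the diameter of $\mcl Z$.

A pair $z(\cdot)$ is \emph{admissible} if $u(\cdot)$ is measurable, $x(\cdot)$ is
locally absolutely continuous, and \eqref{eq:sys} holds almost everywhere. Let
$\mcl X_0$ be the set of \emph{viable} states, i.e., of initial states of
admissible pairs on $[0,\infty)$. Let $\mcl A$ be the set of admissible pairs on
intervals $[0,T]$, $T\ge0$, with $x(0)\in\mcl X_0$. The set of steady states is
$\bar{\mcl Z}=\{\bar z\in\mcl Z: f(\bar z)=0\}$. Given $\bar z\in\bar{\mcl Z}$,
we write
\[
w(z)=F(z)-F(\bar z),\qquad \hat w=\max_{\mcl Z}|w|.
\]
The problem $\OCP{x_0}$ is
\begin{equation}\label{eq:OCP}
V_T(x_0)=\inf\Big\{\int_0^T w(z(t))\dt:\ z(\cdot)\text{ admissible},\
x(0)=x_0\Big\}.
\end{equation}
Its minimizers do not depend on $\bar z$. An admissible pair is
\emph{$\delta$-optimal} if its cost is at most $V_T(x(0))+\delta$.

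\subsection{Turnpike Properties}
Let $\mu$ be the Lebesgue measure. For a pair $z(\cdot)$ on $[0,T]$, put
$\Theta_z(\varepsilon)=\{t\in[0,T]:\|z(t)-\bar z\|>\varepsilon\}$.

\begin{defi}[Turnpike]\label{def:TP}
The OCP has a \emph{turnpike} at $\bar z\in\bar{\mcl Z}$ if $\OCP{x_0}$ has a
solution for all $x_0\in\mcl X_0$ and $T>0$, and there is a function
$\nu:(0,\infty)\to[0,\infty)$ such that all these solutions satisfy
\begin{equation}\label{eq:TP}
\mu[\Theta_z(\varepsilon)]\le\nu(\varepsilon)\qquad\forall\,\varepsilon>0.
\end{equation}
The turnpike is \emph{exact} if $\nu$ can be chosen bounded. It is a
\emph{$\delta$-turnpike} if $\nu$ can be chosen so that \eqref{eq:TP} holds for
all $\delta$-optimal pairs in $\mcl A$.
\end{defi}

This is the input-state turnpike of \cite[Def.~2]{FKJB}, where existence of
solutions is a standing assumption. The next lemma turns \eqref{eq:TP} into an
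integral bound; see \cite[Prop.~2]{SM} for a discrete-time relative.

\begin{lemm}\label{lem:alpha}
For every $\nu:(0,\infty)\to[0,\infty)$ there is a function $\alpha$ of class
$\mcl K$ with the following property. If $m\ge0$ and an admissible pair satisfies
$\mu[\Theta_z(\varepsilon)]\le m\nu(\varepsilon)$ for all $\varepsilon>0$, then
$\int_0^T\alpha(\|z-\bar z\|)\dt\le m$.
\end{lemm}
\begin{proof}
Replacing $\nu(\varepsilon)$ by
$\inf_{0<\varepsilon'\le\varepsilon}\nu(\varepsilon')$, we may assume that $\nu$
is nonincreasing. Put
$\alpha(s)=D^{-1}\int_0^s(1+\nu(\varepsilon))^{-1}\,\mathrm d\varepsilon$. By
Fubini's theorem,
\[
\int_0^T\alpha(\|z-\bar z\|)\dt
=\frac1D\int_0^D\frac{\mu[\Theta_z(\varepsilon)]}{1+\nu(\varepsilon)}
\,\mathrm d\varepsilon\le m.\qedhere
\]
\end{proof}

\subsection{Dissipativity}
\begin{defi}[Dissipativity]\label{def:D}
System \eqref{eq:sys} is \emph{dissipative} at $\bar z\in\bar{\mcl Z}$ if there
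is a bounded function $S:\mcl X\to[0,\infty)$ such that
\begin{equation}\label{eq:DI}
S(x(T))-S(x(0))\le\int_0^T\big[w(z)-\alpha(\|z-\bar z\|)\big]\dt
\end{equation}
holds with $\alpha=0$ for all pairs in $\mcl A$. It is \emph{strictly
dissipative} if one can take $\alpha\in\mcl K$, and \emph{quadratically
dissipative} if one can take $\alpha(s)=cs^2$ with $c>0$.
\end{defi}

If $\mcl X_0=\mcl X$, this is (strict) dissipativity of the system on $\mcl Z$ in
the sense of \cite[Def.~3]{FKJB}, with bounded storage. In all cases it implies
(strict) dissipativity of the OCP \cite[Def.~4]{FKJB}, which requires
\eqref{eq:DI} for optimal pairs only. We use Willems' criterion in the following
form.

\begin{lemm}[Willems \cite{W}]\label{lem:W}
Let $\alpha\in\mcl K\cup\{0\}$. A bounded $S\ge0$ satisfying \eqref{eq:DI} on
$\mcl A$ exists if and only if the right-hand side of \eqref{eq:DI} is bounded
from below on $\mcl A$.
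\end{lemm}
\begin{proof}
Necessity is clear. For sufficiency, denote the right-hand side by $I(z)$. For
$x_0\in\mcl X_0$, let $S(x_0)$ be the supremum of $-I(z)$ over the pairs in
$\mcl A$ starting at $x_0$. Put $S=0$ outside $\mcl X_0$. Then $S$ is bounded and
nonnegative. The inequality $S(x(0))\ge-I(z)+S(x(T))$ follows by concatenation if
$x(T)\in\mcl X_0$, and from the definition otherwise.
\end{proof}

\subsection{Regular Steady States}
\begin{defi}[Regularity]\label{def:R}
A steady state $\bar z$ is \emph{regular} if $f$ is $C^1$ on a neighborhood of
$\bar z$ in $\R^{n_z}$ and, with $[A\ B]=f'(\bar z)$, the following hold.
\begin{enumerate}[(R1)]
\item $\operatorname{rank}[A-i\omega I\ \ B]=n_x$ for all $\omega\in\R$.
\item There are $d=(d_x,d_u)$ with $Ad_x+Bd_u=0$ and $\sigma\in(0,1]$ such that
\[
z+\beta d+e\in\mcl Z\quad\text{whenever}\quad z\in\mcl Z,\
\|z-\bar z\|\le\sigma,\ 0\le\beta\le\sigma,\ \|e\|\le\sigma\beta.
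\]
\end{enumerate}
\end{defi}

\begin{rema}[Meaning of regularity]
Regularity does not involve the cost. Condition (R1) is weaker than
stabilizability of $(A,B)$. Condition (R2) holds with $d=0$ if $\bar z$ is
interior to $\mcl Z$. If $\mcl Z$ is given by finitely many $C^1$ inequalities
$g_j\le0$, then (R2) holds whenever some $d\in\ker[A\ B]$ satisfies
$g_j'(\bar z)d<0$ for all active $j$. This is the inward direction in the
Mangasarian--Fromovitz condition for the steady-state problem. Regularity does
not imply local controllability. For $\dot x=u-x$ on $[-2,2]\times[0,1]$, the
steady state $(1,1)$ is regular, but no state $x<1$ can be steered to it in
finite time.
\end{rema}

\subsection{Problem Statement}
We study the following statements about a steady state $\bar z$.
\begin{stat}\label{st:TP}
The OCP has a turnpike at $\bar z$.
\end{stat}
\begin{stat}\label{st:D}
System \eqref{eq:sys} is dissipative at $\bar z$.
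\end{stat}
\begin{stat}\label{st:Q}
System \eqref{eq:sys} is quadratically dissipative at $\bar z$.
\end{stat}
Along with $F$, we consider the costs
\begin{equation}\label{eq:family}
F_{p,q}(z)=F(z)+p^\top z+q\|z\|^2,\qquad p\in\R^{n_z},\ q\in\R.
\end{equation}
One may read $p$ as a change of prices and $q$ as a regularization weight. We say
that a property holds for \emph{almost every cost} in \eqref{eq:family} if there
are a countable set $\mcl Q\subset\R$ and Lebesgue null sets
$\mcl N_q\subset\R^{n_z}$ such that it holds whenever $q\notin\mcl Q$ and
$p\notin\mcl N_q$. We prove that
\begin{itemize}
\item Stmt.~\ref{st:D} $\Rightarrow$ Stmt.~\ref{st:Q} for almost every cost
(Thm.~\ref{thm:gap});
\item Stmt.~\ref{st:TP} $\Rightarrow$ Stmt.~\ref{st:D} at regular $\bar z$, for
every cost (Thm.~\ref{thm:TPD});
\item Stmt.~\ref{st:TP} $\Rightarrow$ Stmt.~\ref{st:Q} at regular $\bar z$, for
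almost every cost (Thm.~\ref{thm:main}).
\end{itemize}
The reachability assumption of \cite{FKJB} is needed only to pass from
dissipativity back to turnpikes.

\begin{ass}[Exponential reachability]\label{ass:reach}
There are $c,\lambda>0$ such that every $x_0\in\mcl X_0$ is the initial state of
an admissible pair with $\|z(t)-\bar z\|\le ce^{-\lambda t}$ for all $t\ge0$.
\end{ass}

\section{Implications of Regularity}\label{sec:R}

Converse results based on controllability steer the end of a trajectory back to
its beginning \cite{MAA}. We instead deform the whole trajectory into a periodic
one. This is the idea of Anosov's closing lemma \cite{KH}; hyperbolicity is used
in a similar way to construct sub-actions in ergodic optimization \cite{LT}. Two
additional difficulties arise here. The deformation must respect active
constraints, and \eqref{eq:TP} controls the input only in measure.

For an integer $N\ge1$, we call an admissible pair on $[0,N]$ \emph{$r$-close} if
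\[
\int_k^{k+1}\|z(t)-\bar z\|\dt\le r,\qquad k=0,\dots,N-1.
\]

\begin{lemm}[Closing lemma]\label{lem:close}
Let $\bar z$ be regular. There are $r,C_0>0$ such that, for every $N$ and every
$r$-close pair $z(\cdot)$ on $[0,N]$, some admissible pair $\tilde z(\cdot)$ on
$[0,N]$ satisfies
\[
\tilde x(0)=\tilde x(N),\qquad
\int_0^N\|\tilde z-z\|\dt\le C_0\|x(N)-x(0)\|.
\]
\end{lemm}
\begin{proof}
Translate coordinates so that $\bar z=0$.

\underline{Step 1: Constants.} By (R1) and pole placement on the controllable
subspace, there is a matrix $K$ such that $A_K=A+BK$ has no eigenvalue on the
imaginary axis. Let $P$ be its stable spectral projection. Put
$G(t)=e^{A_Kt}P$ for $t\ge0$ and $G(t)=-e^{A_Kt}(I-P)$ for $t<0$. Then $G$ jumps
by $I$ at $t=0$, and $\|G(t)\|\le c_0e^{-2\gamma|t|}$ for some $c_0>0$ and
$\gamma\in(0,1]$. With $d,\sigma$ from (R2), define
\begin{gather*}
a=\frac{\sigma}{1+\|K\|},\qquad
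c_1=(1+L_f)(1+2\|d\|+\|K\|)+\|A_K\|,\qquad c_2=\frac{3c_0}{1-e^{-\gamma}},\\
\kappa=\min\Big\{\gamma,\frac{a}{4c_1c_2}\Big\},\qquad \Lambda=\frac{2c_2}{a}.
\end{gather*}
Choose $\rho\in(0,\sigma]$ such that $f$ is $C^1$ with
$\|f'(z)-[A\ B]\|\le\kappa$ for $\|z\|\le2\rho$. Then choose $r>0$ with
\begin{equation}\label{eq:r}
r\le\kappa\rho,\qquad(1+L_f)r\le\sigma,\qquad
2\Lambda(1+L_f)(1+\|d\|)r\le\rho.
\end{equation}
None of these constants depends on $N$.

\underline{Step 2: Admissible deformations.} Let $z(\cdot)$ be $r$-close. Since
$\|\dot x\|\le L_f\|z\|$, we have $\|x(t)\|\le(1+L_f)r$ on $[0,N]$. Put
$\Delta=x(N)-x(0)$, so that $\|\Delta\|\le2(1+L_f)r$. We may assume $\Delta\ne0$.
Extend $z(\cdot)$ from $[0,N)$ periodically to $\R$. The extended state jumps by
$-\Delta$ at the points of $N\mathbb Z$. Define
\[
\beta(t)=\Lambda\|\Delta\|e^{-\kappa\operatorname{dist}(t,N\mathbb Z)}.
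\]
This function is $N$-periodic and Lipschitz, and
\begin{equation}\label{eq:beta}
(1+\|d\|)\beta\le\rho,\qquad|\dot\beta|\le\kappa\beta,\qquad
\beta(s)\le e^{\kappa|t-s|}\beta(t).
\end{equation}
Let $\chi(t)=1$ if $\|z(t)\|\le\rho$, and $\chi(t)=0$ otherwise. Let $\mcl Y$ be
the set of measurable $N$-periodic functions $y:\R\to\R^{n_x}$ with
$\|y\|\le a\beta$ almost everywhere. It is complete for the norm
$\operatorname{ess\,sup}\|y\|/\beta$. For $y\in\mcl Y$, put
\begin{equation}\label{eq:ansatz}
\tilde x=x+\beta d_x+y,\qquad\tilde u=u+\chi\,(\beta d_u+Ky).
\end{equation}
Note that $\|(y,Ky)\|\le\sigma\beta$. Where $\chi=1$, we have
$\tilde z=z+\beta d+(y,Ky)\in\mcl Z$ by (R2). Where $\chi=0$, we apply (R2) at
the point $(x,\bar u)$ with $e=(y,0)$. This gives $\tilde x\in\mcl X$, while
$\tilde u=u\in\mcl U$. Hence, almost everywhere,
\begin{equation}\label{eq:feas}
\tilde z\in\mcl Z,\qquad\|\tilde z-z\|\le(1+\|d\|)\beta\le\rho.
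\end{equation}

\underline{Step 3: The remainder.} Put
\[
R(y)=f(\tilde z)-f(z)-A_Ky-\dot\beta d_x,\qquad\psi=\kappa+1-\chi.
\]
We claim that, for $y,y'\in\mcl Y$ and almost every $t$,
\begin{equation}\label{eq:R}
\|R(y)\|\le c_1\psi\beta,\qquad\|R(y)-R(y')\|\le c_1\psi\|y-y'\|.
\end{equation}
Where $\chi=1$, the identity $Ad_x+Bd_u=0$ gives $A_Ky=[A\ B](\tilde z-z)$. The
map $z\mapsto f(z)-[A\ B]z$ is $\kappa$-Lipschitz on the ball of radius $2\rho$.
So the two left-hand sides are at most $\kappa(1+2\|d\|)\beta$ and
$\kappa(1+\|K\|)\|y-y'\|$. Where $\chi=0$, the Lipschitz bound on $\mcl Z$ shows
that they are at most $(L_f(1+\|d\|)+\|A_K\|+\|d\|)\beta$ and
$(L_f+\|A_K\|)\|y-y'\|$. This proves \eqref{eq:R}.

By Markov's inequality and \eqref{eq:r}, we have
$\int_k^{k+1}\psi\dt\le\kappa+r/\rho\le2\kappa$ for every integer $k$. Using
\eqref{eq:beta} and $\kappa\le\gamma$, and summing over unit intervals, we obtain
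\begin{equation}\label{eq:conv}
\int_\R\|G(t-s)\|\psi(s)\beta(s)\,\mathrm ds
\le c_0\beta(t)\int_\R e^{-\gamma|t-s|}\psi(s)\,\mathrm ds
\le2\kappa c_2\beta(t)\le\frac{a}{2c_1}\beta(t).
\end{equation}
Since $N\ge1$, we also have
\begin{equation}\label{eq:sum}
\sum_{j\in\mathbb Z}\|G(t-jN)\Delta\|
\le c_2\|\Delta\|e^{-\kappa\operatorname{dist}(t,N\mathbb Z)}=\frac a2\beta(t).
\end{equation}

\underline{Step 4: The fixed point.} Define
\[
(\Gamma y)(t)=\sum_{j\in\mathbb Z}G(t-jN)\Delta
+\int_\R G(t-s)R(y)(s)\,\mathrm ds.
\]
By \eqref{eq:R}--\eqref{eq:sum}, $\Gamma$ maps $\mcl Y$ into itself and is a
contraction with ratio at most $a/2\le1/2$. Its fixed point $y$ jumps by $\Delta$
at the points of $N\mathbb Z$. Between these points it is Lipschitz and solves
$\dot y=A_Ky+R(y)$. The jumps of $x$ and $y$ cancel in \eqref{eq:ansatz}. Thus
$\tilde x$ is Lipschitz and $N$-periodic, and
\[
\dot{\tilde x}=f(z)+\dot\beta d_x+A_Ky+R(y)=f(\tilde z).
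\]
By \eqref{eq:feas}, $\tilde z(\cdot)$ is admissible, and the asserted estimate
holds with $C_0=2\Lambda(1+\|d\|)/\kappa$.
\end{proof}

The location of a turnpike depends on the cost. It is therefore useful that
generic dynamics are regular at all their steady states simultaneously.

\begin{thm}[Regularity is generic]\label{thm:gen}
Let $\mcl X$ and $\mcl U$ be convex polytopes with nonempty interior, and let $f$
be $C^2$ on an open set $\mcl O\supset\mcl Z$. For almost every
$(M,b)\in\R^{n_x\times n_z}\times\R^{n_x}$, every steady state in $\mcl Z$ of
$\dot x=f(z)+Mz+b$ is regular.
\end{thm}
\begin{proof}
Put $m=n_xn_z$. A point $z$ is a steady state of the perturbed system with
Jacobian $H$ if and only if
\[
(M,b)=\Psi(z,H):=\big(H-f'(z),\,-f(z)-(H-f'(z))z\big).
\]
The map $\Psi$ is $C^1$, and its target has dimension $m+n_x$. It suffices to
parametrize all nonregular $(z,H)$ by finitely many manifolds of smaller
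dimension, since their images are then null.

Let $z$ lie in the relative interior of a $k$-dimensional face of $\mcl Z$, with
$0\le k\le n_z$, and let $E$ be the direction space of this face. Suppose that
$HE=\R^{n_x}$. Then (R1) holds for $\omega=0$. Moreover, for an interior point
$z^\circ$ of $\mcl Z$ there is $v\in E$ such that $d=z^\circ-z+v$ lies in
$\ker H$. This direction strictly decreases every active constraint, so (R2)
holds. Hence a nonregular $(z,H)$ falls into one of two cases.

In the first case, $\lambda^\top H$ vanishes on $E$ for some unit vector
$\lambda\in\R^{n_x}$. For fixed $\lambda$, these are $k$ independent linear
equations for $H$. For each face, the triples $(z,\lambda,H)$ thus form a
manifold of dimension $k+(n_x-1)+(m-k)=m+n_x-1$.

In the second case, $\lambda^\top H=(i\omega\lambda^\top,0)$ for some real
$\omega\ne0$ and some nonzero $\lambda\in\mathbb C^{n_x}$. Since $H$ is real, the
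real and imaginary parts of $\lambda$ are linearly independent. For fixed
$(\omega,\lambda)$, we therefore have $2n_z$ independent real affine equations
for $H$. They depend only on the class $[\lambda]$, which ranges over an open
subset of complex projective space. The tuples $(z,\omega,[\lambda],H)$ with
$z\in\mcl O$ form a manifold of dimension
$n_z+1+2(n_x-1)+(m-2n_z)=m+n_x-n_u-1$.
\end{proof}

\section{Implications of Dissipativity}\label{sec:D}

The size of the gap between dissipativity and strict dissipativity is identified
in \cite{FKJB} as the obstacle to an equivalence theorem. We show that the gap is
negligible in the family \eqref{eq:family}. No regularity is needed here.

It is well known that a penalty on the distance to $\bar z$ can enforce
strictness \cite{AAR}. Adding $s\|z-\bar z\|^2$, $s\ge0$, moves $(p,q)$ along a
ray, and quadratic dissipativity can fail only at the initial points of such
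rays. We show that these points are rare, by means of Minty's parametrization of
monotone relations \cite{Minty}. Negligibility of ray ends has a counterpart in
optimal transport \cite{CFM}. The study of minimizers under generic perturbations
of the cost is familiar from Ma\~n\'e's work \cite{Mane}.

\begin{thm}[Dissipativity $\Rightarrow$ quadratic dissipativity]\label{thm:gap}
For almost every cost in \eqref{eq:family}, Stmt.~\ref{st:D} implies
Stmt.~\ref{st:Q} at every $\bar z\in\bar{\mcl Z}$.
\end{thm}
\begin{proof}
Write $w_{p,q,\bar z}=F_{p,q}-F_{p,q}(\bar z)$. Expanding the square gives
\begin{equation}\label{eq:ray}
w_{p-2s\bar z,\,q+s,\,\bar z}(z)=w_{p,q,\bar z}(z)+s\|z-\bar z\|^2.
\end{equation}
Let $\mcl D_q$ be the set of $(p,\bar z)\in\R^{n_z}\times\bar{\mcl Z}$ for which
$\int_0^Tw_{p,q,\bar z}\dt$ is bounded from below on $\mcl A$. By
Lem.~\ref{lem:W}, this is Stmt.~\ref{st:D} for the cost $F_{p,q}$. For each
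integer $j$, the conditions that $\|p\|\le j$ and that all these integrals are at
least $-j$ define a compact set. So $\mcl D_q$ is $\sigma$-compact.

Constant steady-state pairs belong to $\mcl A$ for every $T$. Hence
$(p,\bar z)\in\mcl D_q$ implies that $\bar z$ minimizes $F_{p,q}$ on
$\bar{\mcl Z}$. Adding two such minimality inequalities yields
\begin{equation}\label{eq:mono}
(p-p')^\top(\bar z-\bar z')\le0\qquad
\text{for }(p,\bar z),(p',\bar z')\in\mcl D_q.
\end{equation}
Fix an integer $\ell$. For $q<\ell$, define
\[
\Phi_q(p,\bar z)=p-2(\ell-q)\bar z,\qquad\mcl M_q=\Phi_q(\mcl D_q).
\]
By \eqref{eq:mono}, any two points of $\mcl D_q$ satisfy
\begin{equation}\label{eq:minty}
\|\Phi_q(p,\bar z)-\Phi_q(p',\bar z')\|^2
\ge\|p-p'\|^2+4(\ell-q)^2\|\bar z-\bar z'\|^2.
\end{equation}
Thus $\Phi_q$ is injective on $\mcl D_q$, and the map
$\pi_q:\mcl M_q\to\R^{n_z}$, $\Phi_q(p,\bar z)\mapsto p$, is $1$-Lipschitz. If
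$s>0$ and $(p',\bar z')\in\mcl D_{q-s}$, then \eqref{eq:ray} gives
\begin{equation}\label{eq:push}
(p'-2s\bar z',\bar z')\in\mcl D_q,\qquad
\Phi_q(p'-2s\bar z',\bar z')=\Phi_{q-s}(p',\bar z').
\end{equation}
So the $\sigma$-compact sets $\mcl M_q$ increase with $q$. Consequently, the sets
\[
\mcl E_q=\mcl M_q\setminus\bigcup_{j\ge1}\mcl M_{q-1/j},\qquad q<\ell,
\]
are Borel and pairwise disjoint. Lebesgue measure is $\sigma$-finite, so
$\mcl E_q$ is null for all $q<\ell$ outside a countable set $\mcl Q_\ell$. For
these $q$, the Lipschitz image $\mcl N_q=\pi_q(\mcl E_q)$ is null as well.

Now let $(p,\bar z)\in\mcl D_q$ with $p\notin\mcl N_q$. Then
$\Phi_q(p,\bar z)\notin\mcl E_q$, so
$\Phi_q(p,\bar z)=\Phi_{q-s}(p',\bar z')$ for some $s>0$ and
$(p',\bar z')\in\mcl D_{q-s}$. By \eqref{eq:push} and injectivity,
$\bar z'=\bar z$ and $p=p'-2s\bar z$. Identity \eqref{eq:ray} becomes
\[
w_{p,q,\bar z}(z)-s\|z-\bar z\|^2=w_{p',\,q-s,\,\bar z}(z).
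\]
The integral of the right-hand side is bounded from below on $\mcl A$, and
Lem.~\ref{lem:W} gives Stmt.~\ref{st:Q}. To finish, put
$\mcl Q=\bigcup_\ell\mcl Q_\ell$ and use, for each $q\notin\mcl Q$, the smallest
integer $\ell>q$.
\end{proof}

\section{Converse Turnpike Results}\label{sec:T}

We begin with a result for every cost. Its substance is case (a). Cases (b) and
(c) follow from the splitting argument of \cite[Thms.~7 and 8]{FKJB}; we include
them so that the main theorem covers the hypotheses of that paper.

\begin{thm}[Turnpike $\Rightarrow$ dissipativity]\label{thm:TPD}
Let Stmt.~\ref{st:TP} hold, together with one of the following conditions:
\begin{enumerate}[(a)]
\item $\bar z$ is regular;
\item the turnpike is exact;
\item $\bar z$ is a local minimizer of the cost on $\mcl Z$, not necessarily a
strict one.
\end{enumerate}
Then Stmt.~\ref{st:D} holds. Moreover, there are $\alpha\in\mcl K$ and $C<\infty$
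such that every optimal pair in $\mcl A$ satisfies
\begin{equation}\label{eq:single}
\int_0^T\big[\alpha(\|z-\bar z\|)-w(z)\big]\dt\le C.
\end{equation}
\end{thm}
\begin{proof}
It suffices to bound $V_T(x_0)$ from below, uniformly in $T$ and
$x_0\in\mcl X_0$. Stmt.~\ref{st:D} then follows from Lem.~\ref{lem:W}, and
\eqref{eq:single} from Lem.~\ref{lem:alpha} with $m=1$.

In case (b), we have $V_T(x_0)\ge-\hat w\sup\nu$. In case (c), choose
$\varepsilon>0$ such that $w(z)\ge0$ whenever $\|z-\bar z\|\le\varepsilon$. Then
$V_T(x_0)\ge-\hat w\nu(\varepsilon)$.

Consider case (a). Let $\tilde z(\cdot)$ be admissible on $[0,N]$ with
$\tilde x(0)=\tilde x(N)$. It can be repeated indefinitely, so
$\tilde x(0)\in\mcl X_0$. As in \cite[Thm.~6]{FKJB}, the turnpike property gives
\[
j\int_0^Nw(\tilde z)\dt\ge V_{jN}(\tilde x(0))
\ge-\hat w\nu(\varepsilon)-L_F\varepsilon jN
\]
for all integers $j\ge1$ and all $\varepsilon>0$. Dividing by $j$, and letting
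first $j\to\infty$ and then $\varepsilon\to0$, we get
$\int_0^Nw(\tilde z)\dt\ge0$. With $r$ and $C_0$ from Lem.~\ref{lem:close}, it
follows that every $r$-close pair, of any length, satisfies
\begin{equation}\label{eq:run}
\int_0^Nw(z)\dt\ge-L_FC_0D.
\end{equation}

Now let $z(\cdot)\in\mcl A$ be optimal on $[0,T]$. Call an interval
$[k,k+1]\subset[0,T]$, $k\in\mathbb Z$, \emph{bad} if
$\int_k^{k+1}\|z-\bar z\|\dt>r$. A bad interval meets $\Theta_z(r/2)$ in a set of
measure at least $r/(2D)$. So there are at most $n_0=2D\nu(r/2)/r$ bad intervals.
The other unit intervals form at most $n_0+1$ blocks of consecutive intervals,
and \eqref{eq:run} applies to each block. The rest of $[0,T]$ has measure at most
$n_0+1$. Therefore
\[
V_T(x(0))\ge-(n_0+1)(L_FC_0D+\hat w).\qedhere
\]
\end{proof}

We can now state the main result.

\begin{thm}[Turnpike $\Rightarrow$ quadratic dissipativity]\label{thm:main}
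Let $f$ and $F$ be Lipschitz on the compact set $\mcl Z=\mcl X\times\mcl U$.
There are a countable set $\mcl Q\subset\R$ and null sets
$\mcl N_q\subset\R^{n_z}$ such that the following holds for all $q\notin\mcl Q$
and $p\notin\mcl N_q$.

Suppose that the OCP with cost $F_{p,q}$ has a turnpike at some $\bar z$, and
that one of the conditions (a)--(c) of Thm.~\ref{thm:TPD} holds for this cost.
Then there are $c>0$ and a bounded function $S:\mcl X\to[0,\infty)$ such that
\[
S(x(T))-S(x(0))\le\int_0^T\big[F_{p,q}(z)-F_{p,q}(\bar z)
-c\|z-\bar z\|^2\big]\dt
\]
for all $T\ge0$ and all admissible pairs with $x(0)\in\mcl X_0$.
\end{thm}
\begin{proof}
Take $\mcl Q$ and $\mcl N_q$ from Thm.~\ref{thm:gap}. Thm.~\ref{thm:TPD}, applied
to the Lipschitz cost $F_{p,q}$, gives Stmt.~\ref{st:D} at $\bar z$.
Thm.~\ref{thm:gap} then gives Stmt.~\ref{st:Q}.
\end{proof}

For the reverse implication, we recall the argument of \cite[Thm.~2]{FKJB}.
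Ass.~\ref{ass:reach} gives $V_T(x_0)\le L_Fc/\lambda$ on $\mcl X_0$. If the
system is also strictly dissipative, then \eqref{eq:DI} shows that every
$\delta$-optimal pair in $\mcl A$ satisfies
\begin{equation}\label{eq:forward}
\mu[\Theta_z(\varepsilon)]\le
\frac{L_Fc/\lambda+\sup S+\delta}{\alpha(\varepsilon)}.
\end{equation}
Together with Thms.~\ref{thm:gen} and \ref{thm:main}, this proves the following
corollary, in which no local condition at the turnpike remains.

\begin{coro}[Generic equivalence]\label{cor:gen}
Let $\mcl X,\mcl U,f$ be as in Thm.~\ref{thm:gen}. For almost every $(M,b)$, the
system $\dot x=f(z)+Mz+b$ has the following properties, for every Lipschitz $F$,
almost every cost in \eqref{eq:family}, and every steady state $\bar z$.
\begin{enumerate}[(i)]
\item Stmt.~\ref{st:TP} implies Stmt.~\ref{st:Q}.
\item If Ass.~\ref{ass:reach} holds and optimal solutions exist, then
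Stmt.~\ref{st:TP}, strict dissipativity and Stmt.~\ref{st:Q} are equivalent. If
they hold, then $\bar z$ is a $\delta$-turnpike for every $\delta\ge0$, with
$\nu(\varepsilon)=C(1+\delta)/\varepsilon^2$ for some constant $C$.
\end{enumerate}
\end{coro}

These results do not decide whether one given cost is exceptional. The next
theorem gives a criterion for strict dissipativity that is valid for every cost.
It is a continuous-time version of the equivalence in \cite{GM}, with regularity
in place of local controllability and with a single, arbitrarily small level of
suboptimality.

\begin{thm}[$\delta$-turnpike $\Leftrightarrow$ strict dissipativity]
\label{thm:delta}
Let $\mcl X_0=\mcl X$, and let $\bar z$ be regular. If $\bar z$ is a
$\delta$-turnpike for one $\delta>0$, then \eqref{eq:sys} is strictly dissipative
at $\bar z$. Conversely, if Ass.~\ref{ass:reach} holds and optimal solutions
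exist, then strict dissipativity implies that $\bar z$ is a $\delta$-turnpike for
every $\delta>0$.
\end{thm}
\begin{proof}
The second assertion is \eqref{eq:forward}. For the first, Thm.~\ref{thm:TPD}
gives a constant $C$ with $V_T\ge-C$ on $\mcl X$ for all $T$. Given an admissible
pair on $[0,T]$, put
\[
e(t)=\int_0^tw(z(s))\,\mathrm ds+V_{T-t}(x(t))-V_T(x(0)).
\]
By dynamic programming, $e$ is nondecreasing. Also, $e(0)=0$ and
$e(T)\le\int_0^Tw\dt+C$. The sets $I_j=\{t:j\delta\le e(t)<(j+1)\delta\}$ are
intervals that partition $[0,T]$, and at most $m=1+e(T)/\delta$ of them are
nonempty.

Let $s<t$ belong to $I_j$. Follow $z(\cdot)$ on $[s,t]$ and then an optimal pair
from $x(t)$ with horizon $T-t$. The resulting pair has cost
$V_{T-s}(x(s))+e(t)-e(s)$, so it is $\delta$-optimal. Hence
$\mu[\Theta_z(\varepsilon)\cap[s,t]]\le\nu(\varepsilon)$. Exhausting $I_j$ and
summing over $j$ gives $\mu[\Theta_z(\varepsilon)]\le m\nu(\varepsilon)$. With
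$\alpha$ from Lem.~\ref{lem:alpha}, we obtain
\[
\delta\int_0^T\alpha(\|z-\bar z\|)\dt\le\delta+e(T)\le\delta+C+\int_0^Tw(z)\dt.
\]
Lem.~\ref{lem:W} now gives strict dissipativity with rate $\delta\alpha$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Turnpike without Strict Dissipativity}\label{sec:counter}
This example adapts the pendulum with a homoclinic orbit of zero action, which is
classical in Aubry--Mather theory. Let $\mcl X=\{x\in\R^2:1/2\le\|x\|\le2\}$ and
$\mcl U=[-1,1]$. In polar coordinates $(\varrho,\theta)$, and with
$h(\theta)=|\sin(\theta/2)|$, consider
\begin{equation}\label{eq:pend}
\dot\varrho=1-\varrho,\qquad\dot\theta=u,\qquad
F=(\varrho-1)^2+u^2+h(\theta)^2\Big(1-\frac{8u}{\pi}\Big).
\end{equation}
The data are real analytic, since $h^2=(1-\cos\theta)/2$. We have
$\mcl X_0=\mcl X$. Optimal solutions exist for all costs $F_{p,q}$ with $q\ge0$,
because the dynamics are affine and these costs are convex in $u$.

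The steady state $\bar z$ given by $\varrho=1$, $\theta=0$, $u=0$ is interior and
has a stabilizable linearization, so it is regular. Ass.~\ref{ass:reach} holds,
since $\theta$ can be brought to $2\pi\mathbb Z$ within time $\pi$. Furthermore,
\begin{equation}\label{eq:dist}
\|z-\bar z\|^2=(\varrho-1)^2+4\varrho h^2+u^2.
\end{equation}
Hence $F(z)-F(\bar z)\ge\|z-\bar z\|^2/16$ for $|u|\le\pi/16$, and $F$ satisfies
the local minimality assumption \cite[Ass.~2]{FKJB}.

\begin{thm}[Exceptional costs exist]\label{thm:counter}
For \eqref{eq:pend}, let $q\ge0$, $k=\sqrt{1+q}$ and $p=(0,0,-4(k-1)/\pi)$. For
the cost $F_{p,q}$, the point $\bar z$ is the unique optimal steady state, and
the OCP has a turnpike at $\bar z$. However, there are no $\alpha\in\mcl K$ and
$S:\mcl X\to[0,\infty)$ such that \eqref{eq:DI} holds for all optimal pairs.
\end{thm}
\begin{proof}
Completing the square gives
\[
w=(\varrho-1)^2+q(\varrho^2-1)+(ku-h)^2+\varphi'(\theta)u,\qquad
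\varphi'=2kh-\frac8\pi h^2-\frac{4(k-1)}\pi.
\]
Steady states have $\varrho=1$, $u=0$ and $w=h^2$, which proves uniqueness. Since
$\int_0^{2\pi}h\,\mathrm d\theta=4$ and $\int_0^{2\pi}h^2\,\mathrm d\theta=\pi$,
the primitive $\varphi$ is $2\pi$-periodic. We normalize it by $\min\varphi=0$.
Then $\varphi(0)>0$. Indeed, $\varphi'(0)<0$ if $k>1$, and $\varphi'>0$ on a
punctured neighborhood of $0$ if $k=1$. The radius does not depend on the input,
so the optimal inputs are the minimizers of
\[
J(u)=\int_0^T(ku-h(\theta))^2\dt+\varphi(\theta(T)).
\]
We regard $\theta$ as a real-valued function.

\underline{Turnpike.} An optimal solution cannot visit two different multiples of
$2\pi$. Suppose that it did so at times $t_1<t_2$. The Lipschitz equation
$k\dot\theta=h(\theta)$ has only the constant solution through $\theta(t_1)$, so
$\int_{t_1}^{t_2}(ku-h)^2\dt>0$. Setting $u=0$ on $[t_1,t_2]$ removes this term
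and leaves the rest of $J$ unchanged, a contradiction. Hence
$|\theta(T)-\theta(0)|\le4\pi$.

Moving to $2\pi\mathbb Z$ and resting there shows that
$\min J\le\pi(k+1)^2+\max\varphi$. Along an optimal solution we thus have
\[
\int_0^T(k^2u^2+h^2)\dt
=\int_0^T(ku-h)^2\dt+2k\int_{\theta(0)}^{\theta(T)}h\,\mathrm d\theta
\le\pi(k+1)^2+\max\varphi+16k.
\]
By \eqref{eq:dist} and $|\varrho(t)-1|\le e^{-t}$, the integral
$\int_0^T\|z-\bar z\|^2\dt$ is bounded uniformly in $x_0$ and $T$. Chebyshev's
inequality gives \eqref{eq:TP}.

\underline{No strict storage function.} Let $\varepsilon\in(0,1]$ and
$T\ge4\pi k/\varepsilon$. From any initial angle, move forward with
$u=\max\{h,\varepsilon\}/k$ to the next multiple of $2\pi$. Rest there, and then
move on in the same way so as to reach the next minimizer of $\varphi$ at time
$T$. This is possible because the total angle is at most $4\pi$. The set
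$\{h<\varepsilon\}$ has measure at most $2\pi\varepsilon$ per period. So the
integrand of $J$ is nonzero for a time of at most $4\pi k$, and it is at most
$\varepsilon^2$. Therefore every optimal input with horizon $T$ satisfies
\begin{equation}\label{eq:eta}
J(u)\le\eta:=4\pi k\varepsilon^2.
\end{equation}

We now restrict attention to the invariant circle $\varrho=1$, on which
$\|\dot x\|\le1$. Choose $c\in(0,1]$ such that $\varphi(\theta)\le\varphi(0)/2$
implies $\|x-\bar x\|\ge2c$. Suppose that $\alpha$ and $S$ exist. Choose
$\varepsilon$ so small that $\eta<\min\{\varphi(0)/2,\,c\alpha(c)\}$, and fix
$T\ge4\pi k/\varepsilon$. By \eqref{eq:eta}, each optimal pair with this horizon
ends at distance at least $2c$ from $\bar x$. It thus satisfies
\[
\int_0^T\alpha(\|z-\bar z\|)\dt\ge c\alpha(c),\qquad
\int_0^Tw\dt=J(u)-\varphi(\theta(0))\le\eta.
\]
Take any $x_0$ on the circle, and let $x_{j+1}$ be the final state of an optimal
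pair starting at $x_j$. Then \eqref{eq:DI} gives
$S(x_j)\le S(x_0)-j(c\alpha(c)-\eta)$ for all $j$, which contradicts $S\ge0$.
\end{proof}

Since every $q\ge0$ has an exceptional $p$, the sets $\mcl N_q$ cannot be omitted
from Thm.~\ref{thm:main}, whichever countable set $\mcl Q$ is chosen.

\begin{rema}[Relation to the earlier converse theorem]
For $q=0$ we have $p=0$, and Thm.~\ref{thm:counter} contradicts
\cite[Thm.~8]{FKJB}. The proof given there correctly establishes a bound of the
form \eqref{eq:single}. It then applies Willems' construction to optimal pairs
only \cite[Rem.~4]{FKJB}. That construction needs a class of pairs closed under
concatenation, and optimal pairs do not form such a class. Thm.~\ref{thm:TPD}
retains the bound \eqref{eq:single}, with some rate $\alpha$, and extends it to
all regular turnpikes.
\end{rema}

\subsection{An Exceptional Weight}
The set $\mcl Q$ cannot be omitted either. Let $\dot x=u$,
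$\mcl X=\mcl U=[-1,1]$ and $F=x^2$. For $q\ge0$ and $|p_1|<2$, the steady state
$\bar z=(-p_1/(2+2q),0)$ is regular, and
\[
w=(1+q)(x-\bar x)^2+qu^2+p_2\dot x.
\]
For $q>0$, the system is quadratically dissipative with an affine storage
function, and \eqref{eq:forward} gives a turnpike.

Now let $q=0$. Every admissible pair satisfies
\[
|x(t)-\bar x|\ge\max\{|x(0)-\bar x|-t,\ |x(T)-\bar x|-(T-t),\ 0\}.
\]
For $T\ge4$ and given endpoints, some admissible pair attains equality for all
$t$. So every optimal pair equals $\bar z$ almost everywhere on $[2,T-2]$, and
the turnpike is exact. On the other hand, start at $\bar x$ and apply $u=1$ and
then $u=-1$, each for a short time $\varepsilon$. This loop has
$\int w\dt\le2\varepsilon^3$ and
$\int\alpha(\|z-\bar z\|)\dt\ge2\varepsilon\alpha(1)$. Hence, for $q=0$, strict
dissipativity in the sense of Def.~\ref{def:D} fails on an open set of $p$.

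\subsection{Nonregular Turnpikes}
If either (R1) or (R2) is dropped, even dissipativity can fail on an open set of
costs. In both examples, let $\|p\|<1/4$ and $|q|<1/4$.

\underline{Without (R1).} Let $\mcl X$ be the closed unit disc,
$\mcl U=[-1,1]$, $\omega\in\R$, and
\[
\dot x=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix}x-\|x\|^2x,\qquad
F=u^2-\|x\|^2.
\]
The optimal input is the constant $\bar u=-p_3/(2+2q)$. Moreover,
$\|x(t)\|^2\le1/(1+2t)$, with equality if $\|x_0\|=1$. So there is a turnpike at
the interior point $(0,\bar u)$, where (R2) holds. For $\|x_0\|=1$, symmetry
gives $V_T(x_0)+V_T(-x_0)=-(1-q)\log(1+2T)$. This is unbounded from below, so the
system is not dissipative.

\underline{Without (R2).} Let $\mcl X=\mcl U=[0,1]$, $\dot x=-x^3-u$ and
$F=u-x$. At $\bar z=0$, the linearization is controllable and
Ass.~\ref{ass:reach} holds. We have $\partial_uF_{p,q}\ge1/4$ and
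$\partial_xF_{p,q}\le-1/4$ on $\mcl Z$. The input $u=0$ maximizes $x(t)$ for
every $t$, so it is the unique optimal input. It gives $x(t)\le(1+2t)^{-1/2}$ and
hence a turnpike at $0$. Yet
$V_T(1)\le-\frac14\int_0^T(1+2t)^{-1/2}\dt\to-\infty$.

\subsection{Chemical Reactor}
Finally, consider the reactor of \cite{FKJB}, with state $(c_A,c_B,\vartheta)$
and inputs $(u_1,u_2)$. At the optimal steady state reported there, only the
upper bound on $u_1$ is active. The cost is a negative multiple of $c_Bu_1$ and
decreases with $c_B$. So the local minimality assumption of \cite{FKJB} fails.

Regularity can be checked without the values of the (positive) rate and
heat-transfer constants. The block of $A$ belonging to $(c_A,c_B)$ is triangular,
with negative diagonal entries $-k_1-2k_3c_A-u_1$ and $-k_2-u_1$. The column of
$B$ belonging to $u_2$ is a nonzero multiple of $(0,0,1)^\top$. This column and
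the first two columns of $A-i\omega I$ are linearly independent for every real
$\omega$, which gives (R1). The case $\omega=0$ also yields $d\in\ker[A\ B]$ with
$u_1$-component $-1$, which gives (R2). Thus case (a) of Thm.~\ref{thm:TPD}
applies to every Lipschitz cost with a turnpike at this steady state.

\section{Summary and Conclusions}
At a regular steady state, an input-state turnpike of the optimal solutions
implies dissipativity for every Lipschitz cost. It implies quadratic
dissipativity for almost every cost in the family \eqref{eq:family}. Both
inequalities hold along all admissible pairs with viable initial state. For
full-dimensional polytopic constraints and generic $C^2$ dynamics, regularity is
automatic. If, in addition, the steady state is exponentially reachable and
optimal solutions exist, then the turnpike property and strict dissipativity are
equivalent for almost every cost.

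Thm.~\ref{thm:counter} shows that exceptional costs occur even for analytic data
with a unique, interior, regular optimal steady state. When all states are viable
and the turnpike is regular, Thm.~\ref{thm:delta} explains such failures of
strict dissipativity: the turnpike estimate must break down at every positive
level of suboptimality. The storage functions constructed here are bounded; we
make no claim about their continuity.

\end{document}
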